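# CORRELATION GRAPHS ARE COMPLETE INVARIANTS OF RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pearson correlations between the units of a ReLU network define a graph that positive rescaling leaves unchanged. This graph omits the mean and scale of every hidden activation, and is normally treated as a lossy summary. We show that it determines the computation. For any fixed input distribution with finite second moments, the signed correlations along the edges, together with the output means and variances, determine the network function and every standardized activation almost surely. Under a checkable regularity condition, they determine all weights and biases up to rescaling, use the minimum possible number of continuous coordinates, and can be inverted by one convex program per unit. We also find the exact worst-case stability. With bounded standardized weights, a correlation error $\eta$ changes activations at depth $L$ by $O(\eta^{2^{-L}})$, and this rate is attained even when all pairs of units are observed. Finally, up to affine changes of its argument and value, ReLU is the only nonlinear continuous activation whose units are determined by their incoming correlations on every distribution.

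## 1 Introduction

A trained network gives rise to a structural graph, whose edges carry weights, and to a functional graph, whose edges carry correlations between activations. Functional graphs have been used to predict test error and to compare training procedures (Corneanu et al., 2020; Songdechakraiwut & Wu, 2025).

Anonymous (2027) sort such constructions by their response to parameter symmetries. They construct a rescaling invariant from projected log weights and prove that it is *orbit complete*: on a fixed support and sign pattern, it takes equal values only at rescalings of one parameter. They also record that correlation graphs are invariant. Whether correlation graphs are complete is not considered there.

There are good reasons to expect that they are not. Correlation measures linear dependence, whereas the units are nonlinear and their inputs can have arbitrary joint laws. An edge of weight zero can carry a large correlation. A bias has no correlation at all, since its source is constant. On the other hand, rescaling removes one parameter per hidden unit, and each hidden unit has exactly one bias. The number of edge correlations therefore equals the dimension of the quotient.

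*Does the correlation graph of a ReLU network determine its weighted graph up to rescaling?*

**Contributions.** We answer this question affirmatively and determine the limits of the answer.

1. We prove that the correlation graph determines the computation for every feed-forward architecture, every parameter, and every square-integrable input distribution. On regular parameters it is a minimal complete invariant.
2. We invert the graph by convex optimization, and show that one more number per unit removes the need to know the wiring.
3. We show that the optimal distribution-free Hölder exponent of the inverse is exactly $2^{-L}$ at depth $L$. Near a regular parameter, the inverse is Lipschitz.
4. We characterize ReLU among continuous activations by this completeness property.

## 2 Related work

**Functional graphs and rescaling invariants.** Corneanu et al. (2020) and Songdechakraiwut & Wu (2025) extract topological summaries from activation correlations. The latter take absolute values and keep only hidden units. Our graph retains signs and input vertices. Known descriptions of the rescaling quotient are computed from the weights, through path products (Stock & Gribonval, 2023), balanced representatives (Stock et al., 2019; Leroy et al., 2026), or log projection (Anonymous, 2027). Identifiability results start instead from the input–output function (Phuong & Lampert, 2020; Rolnick & Kording, 2020; Grillo & Montúfar, 2026). We start from one normalized statistic per edge.

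**Recovering a unit from moments.** Chow (1961) showed that a Boolean threshold function is determined by its mean and its first moments against the inputs. O'Donnell & Servedio (2011) give a robust version. For monotone activations, the corresponding moments form the gradient of a convex loss (Auer et al., 1996). Diakonikolas et al. (2020) use this to learn a ReLU under isotropic log-concave inputs. For a unit with a bias, these arguments need the mean of the activation, which Pearson correlation discards. For Gaussian inputs, covariances alone give the direction of the weight vector (Brillinger, 1982), but hidden layers are not Gaussian.

**Extremal properties and error bounds.** The closest precedent for our key lemma comes from asset pricing. Hansen & Jagannathan (1991) show that the positive part of an affine function minimizes variance among nonnegative variables with its mean and covariances. Lemma 4.1 uses the same comparison, but allows unequal means and exploits the sign of the resulting term. Exponents produced by repeated square roots also occur in error bounds for semidefinite systems (Sturm, 2000).

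## 3 Correlation graphs and regular parameters

### 3.1 Networks and their correlation graphs

An architecture is a finite directed acyclic graph with inputs, hidden vertices $V_H$, and outputs. Inputs are sources and carry the coordinates of $x$. Outputs are sinks. Every non-input vertex computes

$$z_v=b_v+\sum_{u\in\mathrm{pa}(v)}w_{uv}h_u,$$

with $h_v=(z_v)_+$ at hidden vertices and $h_v=z_v$ at outputs. Here $z_\pm=\max(\pm z,0)$. The outputs form $F_\theta(x)$. Counting biases as edges, we have $\theta\in\mathbb R^E$. The rescaling group $\mathcal D_+=(\mathbb R_{>0})^{V_H}$ acts by

$$w_{uv}\mapsto r_vw_{uv}/r_u,\qquad b_v\mapsto r_vb_v,$$

where $r=1$ at inputs and outputs.

Fix a distribution $\mu$ of $x$ with finite second moments, such as the uniform distribution on a dataset. Networks are always compared under the same $\mu$. Equalities of random variables hold almost surely, and $\|\cdot\|$ is the $L^2(\mu)$ norm. The *standardization* of $f$ is

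$$\hat f=\frac{f-\mathbb Ef}{\operatorname{sd}f},$$

with $\hat f=0$ when $f$ is constant. Put $\rho_{uv}=\mathbb E[\hat h_u\hat h_v]$.

The *correlation graph* $\Gamma_{\rm cor}(\theta)$ records:

- $\rho_{uv}$ for each hidden $v$ and each parent $u$;
- $\mathbb Eh_o$ and $\operatorname{Cov}(\hat h_u,h_o)=\rho_{uo}\operatorname{sd}h_o$ for each output $o$ and each parent $u$.

Outputs keep their mean and scale because the symmetry does not change them. Nothing is recorded on hidden bias edges. Thus

$$\Gamma_{\rm cor}(\theta)\in\mathbb R^q,\qquad q=|E|-|V_H|.$$

### 3.2 Regular parameters

Some weights are invisible on the data. For example, a small increase in the bias of an always-active unit can be cancelled downstream. The following condition excludes such cases.

Let $A_v=\{z_v>0\}$ for hidden $v$, and let $A_v$ be the whole input space for an output. A parameter is *regular* if:

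1. for every non-input $v$, the functions $1$ and $(h_u)_{u\in\mathrm{pa}(v)}$ are linearly independent in $L^2(\mu|_{A_v})$;
2. $\mu(z_v<0)>0$ for every hidden $v$.

On a dataset, each hidden unit must be strictly inactive on some example, and each unit's design matrix must have full column rank on $A_v$. Weights are allowed to vanish. The set $\Theta_{\rm reg}$ of regular parameters is open and rescaling invariant. It is nonempty whenever the support of $\mu$ has an interior point and every hidden vertex has a parent (Lemma A.2).

## 4 Completeness of the correlation graph

We first compare two units with common parents, then propagate the comparison through the graph. Appendix A contains the full proofs.

### 4.1 Correlations determine the orbit

Writing $z=z_+-z_-$ gives, for all square-integrable $z$ and $g$,

$$\operatorname{Cov}(z,g)=\operatorname{Cov}(z_+,g)+\mathbb Ez_-\,\mathbb Eg-\mathbb E[z_-g].\tag{1}$$

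**Lemma 4.1 (Comparison of two units).** *If $f=z_+$ and $g\ge0$ both have variance one, then*

$$\operatorname{Cov}(z,f-g)\ \ge\ \tfrac12\|\hat f-\hat g\|^2+\mathbb Ez_-\,(\mathbb Ef-\mathbb Eg).\tag{2}$$

*Proof.* Apply (1) to $f$ and to $g$ and subtract. Then use $z_-f=0$, $z_-g\ge0$, and $1-\operatorname{Cov}(f,g)=\frac12\|\hat f-\hat g\|^2$. ∎

The means in (2) are not observed. When both variables are ReLU units, however, we may call the one with the larger mean $f$. The last term is then nonnegative and can be dropped.

**Theorem 4.2 (Completeness).** *Let $\theta,\theta'$ be parameters of the same architecture.*

(a) ***All parameters.*** *$\Gamma_{\rm cor}(\theta)=\Gamma_{\rm cor}(\theta')$ if and only if $\hat h_v=\hat h'_v$ for every hidden $v$ and $F_\theta=F_{\theta'}$ almost surely.*

(b) ***Regular parameters.*** *If $\theta$ is regular, then $\Gamma_{\rm cor}(\theta)=\Gamma_{\rm cor}(\theta')$ if and only if $\theta'\in\mathcal D_+\cdot\theta$.*

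*Proof sketch.* Proceed in topological order. Once the standardized parents agree, equal incoming correlations make the left side of (2) vanish, so the standardized children agree. For a regular unit, the active set then identifies the coefficients up to scale and a shift of the bias. The inactive set rules out the shift.

Hidden permutations only relabel the graph. Among regular parameters, its typed isomorphism class is therefore complete for rescaling and permutation together.

**Corollary 4.3 (Minimal coordinates).** *Suppose $\Theta_{\rm reg}\neq\emptyset$. Then $\Gamma_{\rm cor}$ induces a homeomorphism from $\Theta_{\rm reg}/\mathcal D_+$ onto an open subset of $\mathbb R^q$. No continuous complete invariant on $\Theta_{\rm reg}$ has fewer than $q$ real coordinates.*

*Proof sketch.* The quotient is a $q$-manifold, so both statements follow from invariance of domain.

The number $q$ is the full-support coordinate count of Anonymous (2027, Corollary 4.2). Their coordinates require the support and signs to be supplied separately. The correlation graph encodes both, and remains continuous when a weight crosses zero within $\Theta_{\rm reg}$. This is consistent with their zero-weight barrier, which concerns the whole parameter space.

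### 4.2 Convex reconstruction

Fix a hidden vertex $v$ and let $p=(\hat h_u)_{u\in\mathrm{pa}(v)}$. For each coefficient vector $a$, exactly one bias $b(a)$ makes $z_a=a^{\mathsf T}p+b(a)$ satisfy $\mathbb E(z_a)_-=1$. Define

$$\Phi_v(a)=\operatorname{sd}\big((z_a)_+\big).$$

**Theorem 4.4 (Convex inverse).** *The function $\Phi_v$ is convex. If $\theta$ is regular and $c=(\rho_{uv})_{u\in\mathrm{pa}(v)}$, then*

$$\min_a\ \Phi_v(a)-a^{\mathsf T}c\tag{3}$$

*has a unique solution $a^*$, and $z_{a^*}=z_v/\mathbb E(z_v)_-$.*

*Proof sketch.* Equation (1) expresses $\Phi_v$ as a maximum of affine functions. Its equality case identifies the minimizer.

Thus the normalization $\mathbb E(z_v)_-=1$ makes incoming weights and incoming correlations Legendre-dual variables. Given $\mu$, one recovers the network by solving (3) in topological order and finishing with a linear system at each output. On a finite dataset, (3) is a second-order cone program. Publishing the exact correlation graph of a regular network on a public dataset therefore discloses its weights up to rescaling.

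### 4.3 Unknown wiring and unobserved inputs

For a nonconstant hidden unit, the ratio $m_v=\mathbb Eh_v/\operatorname{sd}h_v$ is also rescaling invariant. Once these ratios are recorded, the competing system need not be a network at all.

**Proposition 4.5 (Rigidity without an architecture).** *Suppose all hidden activations of $\theta$ are nonconstant. Let $(g_v)_{v\in V_H}$ be any nonnegative random variables jointly distributed with $x$, with variance one and means $m_v$. Put $g_u=x_u$ at inputs. If $\mathbb E[\hat g_u\hat g_v]=\rho_{uv}$ for every hidden $v$ and every parent $u$, then $g_v=h_v/\operatorname{sd}h_v$ for all hidden $v$.*

In particular, two networks with different wiring, equal ratios, and the same full correlation matrix have the same activations up to scale. Appendix A.4 shows that the ratios cannot be dropped from this statement.

For Gaussian data, the first-layer ratios can also replace the input vertices.

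**Corollary 4.6 (Hidden correlations only).** *Let $\mu$ be standard Gaussian. Suppose two multilayer perceptrons (MLPs) of the same shape have nonconstant first-layer units, equal first-layer ratios, and equal correlations between all pairs of hidden units. Then there is an orthogonal matrix $O$ with $\hat h'_v(x)=\hat h_v(Ox)$ for every hidden $v$.*

## 5 Stability

Correlations are known only to finite precision. To measure the effect, call a network *$B$-bounded* if its hidden activations are nonconstant and

$$\sum_{u\in\mathrm{pa}(v)}|w_{uv}|\,\frac{\operatorname{sd}h_u}{\operatorname{sd}h_v}\le B\qquad(v\in V_H).$$

This condition is rescaling invariant. The *depth* of a vertex is the length of the longest path reaching it from an input.

**Theorem 5.1 (Sharp dependence on depth).** *Let $B\ge1$ and $0<\eta\le1$.*

(a) ***Upper bound.*** *Let $\theta,\theta'$ be $B$-bounded parameters of one architecture. If $|\rho_{uv}-\rho'_{uv}|\le\eta$ for every hidden $v$ and every parent $u$, then each hidden vertex of depth $L$ satisfies*

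$$\|\hat h_v-\hat h'_v\|\le4B\,\eta^{2^{-L}}.$$

(b) ***Lower bound.*** *For every $L\ge1$, there are a finitely supported $\mu$ and two $11$-bounded MLPs with $L$ hidden layers of width $5L+2$ such that:*

- *corresponding hidden units have equal means and variances;*
- *all pairwise correlations among inputs and hidden units differ by at most $\eta$;*
- *some unit in layer $L$ satisfies $\|\hat h_v-\hat h'_v\|\ge\frac14\eta^{2^{-L}}$.*

*Proof sketch.* For (a), inequality (2) loses one square root per layer. For (b), the two networks differ at layer $j$ by a perturbation of size $t_j$. The next layer would detect it through a covariance of order $t_j$. We cancel that covariance with a product of two terms of size $t_{j+1}\asymp\sqrt{t_j}$. Independent sign variables make every other inner product identical in the two networks. Appendix B.2 gives the construction.

The constants do not depend on width, depth, or distribution. For fixed $B\ge11$ and small $\varepsilon$, worst-case accuracy $\varepsilon$ at depth $L$ requires $\Theta(2^L\log(1/\varepsilon))$ bits of precision in the correlations. Observing all pairs, all means, and all variances does not improve this order.

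This loss does not occur near a fixed regular network.

**Proposition 5.2 (Local Lipschitz stability).** *Let $\mathcal S$ be the set of regular parameters with $\mathbb E(z_v)_-=1$ at every hidden vertex. Then $\Gamma_{\rm cor}$ is bi-Lipschitz on a neighborhood in $\mathcal S$ of each point of $\mathcal S$.*

*Proof sketch.* Add (2) to its version with the two units exchanged. In this normalization the mean terms cancel, and regularity converts the remaining bound into one on coefficients.

## 6 A characterization of ReLU

Call a continuous $\sigma:\mathbb R\to\mathbb R$ *correlation rigid* if the following holds for every finitely supported input distribution and all affine functions $z,z'$. Whenever $\sigma(z)$ and $\sigma(z')$ have equal correlations with every input coordinate, their standardizations agree.

**Theorem 6.1 (Correlation-rigid activations).** *A continuous activation is correlation rigid if and only if it is affine or has the form*

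$$\sigma(t)=a+b\,(ct+d)_+.$$

*Every other continuous activation fails on a distribution supported on at most five points of $\mathbb R^2$.*

*Proof sketch.* If no counterexample exists, convex separation gives a linear relation between the inverse of $\sigma$ and each of its increasing affine reparameterizations. This forces the inverse to be a polynomial of degree at most two. The flat parts of $\sigma$ then exclude the quadratic case and two-sided saturation. See Appendix C.

A parameter count suggests failure for activations without a scaling symmetry. The theorem also excludes leaky ReLU and the powers $t_+^p$ with $p>0$, $p\ne1$, for which the count is the same as for ReLU.

## 7 Conclusion

For a known input distribution, the signed correlation graph determines a ReLU network's computation, and on regular parameters it gives minimal coordinates for the rescaling quotient. Among nonlinear continuous activations, distribution-free completeness holds only for ReLU. The inverse is computed by convex programs, although its worst-case precision requirement doubles with each layer.

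Our results concern the graph before absolute values, thresholds, or persistence are applied. Theorem 4.2 shows that discarding signs leaves at most $2^q$ regular orbits. We have not determined when the remaining pairwise correlations resolve that ambiguity.

## A Proofs for Section 4

### A.1 Completeness

**Lemma A.1 (Removing the shift).** *Let $\theta$ be regular, let $v$ be hidden, and let $z'$ be affine in the parents of $v$. If $z'=rz_v+k$ on $A_v$, then this equality holds coefficientwise. If also $r>0$ and $z'_+=rh_v+k$, then $k=0$.*

*Proof.* The first claim follows from linear independence on $A_v$. For the second, we have $(rz_v+k)_+=k$ on $\{z_v<0\}$, which has positive probability. Hence $k\ge0$. If $k>0$, the left side is strictly smaller than $k$. ∎

*Proof of Theorem 4.2.* The "if" directions follow from the definitions. Assume the graphs agree.

(a) We show $\hat h_v=\hat h'_v$ in topological order. This holds at inputs. Suppose it holds at the parents of a hidden vertex $v$, and let $p$ be their common standardized vector. The identity $h_u=\mathbb Eh_u+(\operatorname{sd}h_u)\hat h_u$ holds even for constant parents. Hence both $z_v$ and $z'_v$ are affine in $p$.

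If $h_v$ is nonconstant, (1) gives

$$\operatorname{Cov}(z_v,h_v)=\operatorname{Var}h_v+\mathbb E(z_v)_-\,\mathbb Eh_v>0,$$

so some incoming correlation is nonzero. Thus a unit is constant exactly when all its incoming correlations vanish. It follows that $h_v,h'_v$ are both constant or both nonconstant. In the first case both standardizations are zero.

In the second case put $f=h_v/\operatorname{sd}h_v$ and $g=h'_v/\operatorname{sd}h'_v$. Exchange the networks for this step, if needed, so that $\mathbb Ef\ge\mathbb Eg$. Let $z=z_v/\operatorname{sd}h_v$. Equal correlations give $\operatorname{Cov}(p,f-g)=0$, and so $\operatorname{Cov}(z,f-g)=0$. Lemma 4.1 yields $\hat f=\hat g$.

At an output, $h_o-h'_o$ is affine in the common standardized parents. It is orthogonal to each of them and to $1$, so it vanishes.

(b) Suppose inductively that $h'_u=r_uh_u$ with $r_u>0$ at the parents of a hidden vertex $v$, where $r_u=1$ at inputs. Regularity makes $h_v$ nonconstant. By (a), $h'_v=r_vh_v+k$ for some $r_v>0$ and $k\in\mathbb R$.

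Since $h_v$ vanishes with positive probability, $k\ge0$. Therefore $h'_v>0$ on $A_v$, and $z'_v=r_vz_v+k$ there. Lemma A.1 gives

$$k=0,\qquad w'_{uv}r_u=r_vw_{uv},\qquad b'_v=r_vb_v.$$

At an output, $h'_o=h_o$ and linear independence give the same equations with $r_o=1$. ∎

### A.2 The regular quotient

**Lemma A.2.** *The set $\Theta_{\rm reg}$ is open, and $\Gamma_{\rm cor}$ is locally Lipschitz on it. It is nonempty if $\operatorname{supp}\mu$ has an interior point and every hidden vertex has a parent.*

*Proof.* On bounded parameter sets, induction gives

$$|z_v(x;\theta)-z_v(x;\theta')|\le C(1+|x|)\,|\theta-\theta'|,\tag{4}$$

and the same bound for $h_v$. Let $\bar h=(1,(h_u)_{u\in\mathrm{pa}(v)})$. Regularity at a hidden vertex says that $\mathbb E(z_v)_->0$ and that $\mathbb E[\min(h_v,1)\bar h\bar h^{\mathsf T}]$ is positive definite. At an output it says that $\mathbb E[\bar h\bar h^{\mathsf T}]$ is positive definite. These quantities are continuous by dominated convergence, which proves openness. Every standard deviation by which $\Gamma_{\rm cor}$ divides is positive on $\Theta_{\rm reg}$, so (4) also gives the Lipschitz claim.

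For nonemptiness, take an open ball $U\subset\operatorname{supp}\mu$ and set all weights to one. We choose hidden biases in topological order, maintaining two properties:

(i) The constant, the inputs, and the hidden activations constructed so far are linearly independent on $U$.

(ii) On $U$, each hidden activation is nonincreasing in direction $-\mathbf 1$, and strictly decreases from any point where it is positive.

Let $\ell$ be the sum of the parents of the next vertex. It is nonconstant by (i). Put $m=\inf_U\ell$ and $N=\{x\in U:\ell(x)=m\}$. If $x\in N$, then (ii) shows that all parents are hidden and vanish at $x$. An affine function of the parents that vanishes on $U\setminus N$ therefore takes at most two values on $U$. By continuity it vanishes on $U$, and by (i) its coefficients are zero.

The spaces of affine relations among the parents on $U\cap\{\ell>t\}$ thus decrease to zero as $t\downarrow m$. They are finite dimensional, so they are zero for all $t$ in some interval $(m,m')\subset\ell(U)$. The functions $(\ell-t)_+$ for these $t$ are linearly independent on $U$. Choose one outside the span in (i), and take the bias $-t$.

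Property (ii) persists, because $\ell(x)>m$ requires an input parent or a positive hidden parent. The new pre-activation is negative somewhere in $U$. Since every nonempty open subset of $U$ has positive measure, the resulting parameter is regular. ∎

*Proof of Corollary 4.3.* In topological order, rescale each hidden unit so that its vector of incoming weights and bias has Euclidean norm one. This selects one point of each regular orbit, continuously. It identifies $\Theta_{\rm reg}/\mathcal D_+$ with an open subset of

$$\prod_{v\in V_H}S^{|\mathrm{pa}(v)|}\times\prod_{o\text{ output}}\mathbb R^{|\mathrm{pa}(o)|+1},$$

a manifold of dimension $q$. The induced map to $\mathbb R^q$ is continuous and injective. By invariance of domain it is an open embedding. As in Anonymous (2027), the same theorem excludes a continuous injection into $\mathbb R^k$ for $k<q$. ∎

### A.3 Convex reconstruction

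*Proof of Theorem 4.4.* The function $b\mapsto\mathbb E(a^{\mathsf T}p+b)_-$ is continuous, decreases from $\infty$ to $0$, and is strictly decreasing where positive. Hence $b(a)$ is well defined.

For $g\ge0$ with $\operatorname{sd}g\le1$, equation (1) gives

$$\Phi_v(a)-a^{\mathsf T}\mathbb E[pg]+\mathbb Eg=\Big(\Phi_v(a)-\operatorname{Cov}((z_a)_+,g)\Big)+\mathbb E[(z_a)_-g].\tag{5}$$

Both terms on the right are nonnegative. They vanish for $g=(z_a)_+/\Phi_v(a)$ when $\Phi_v(a)>0$, and for $g=0$ otherwise. Therefore

$$\Phi_v(a)=\max\{a^{\mathsf T}\mathbb E[pg]-\mathbb Eg:\ g\ge0,\ \operatorname{sd}g\le1\},\tag{6}$$

which is convex.

Now fix $g=h_v/\operatorname{sd}h_v$, so that $\mathbb E[pg]=c$. By (5), the objective in (3) is at least $-\mathbb Eg$. Equality holds when $z_a=z_v/\mathbb E(z_v)_-$.

At any minimizer, both terms in (5) vanish. Equality in Cauchy–Schwarz gives $(z_a)_+=rh_v+k$ with $r\ge0$, and the second term gives $z_a\ge0$ on $A_v$. Lemma A.1 yields $z_a=rz_v+k$. If $r=0$, then $z_a$ is a nonnegative constant, contradicting $\mathbb E(z_a)_-=1$. Thus $r>0$ and $k=0$. The normalization fixes $r$, and linear independence fixes $a$. ∎

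**Cone formulation.** If $\pi\ge0$ and $\mathbb E\pi=1$, then every $g$ in (6) satisfies

$$\operatorname{sd}(a^{\mathsf T}p+\pi)\ge\operatorname{Cov}(a^{\mathsf T}p+\pi,g)\ge a^{\mathsf T}\mathbb E[pg]-\mathbb Eg.$$

Hence $\operatorname{sd}(a^{\mathsf T}p+\pi)\ge\Phi_v(a)$, with equality at $\pi=(z_a)_-$. Problem (3) is therefore equivalent to minimizing $\operatorname{sd}(a^{\mathsf T}p+\pi)-a^{\mathsf T}c$ over $a$ and such $\pi$.

### A.4 Unknown wiring and unobserved inputs

*Proof of Proposition 4.5.* Use the topological order of $\theta$. Suppose $\hat g_u=\hat h_u$ at the parents of $v$. With $z=z_v/\operatorname{sd}h_v$ and $f=z_+$, equal correlations give $\operatorname{Cov}(z,f-g_v)=0$. The means agree, so Lemma 4.1 gives $\hat g_v=\hat f$, and hence $g_v=f$. ∎

**The ratios are needed.** Let $x$ be standard Gaussian in $\mathbb R^2$, and let hidden units $u,v$ each receive both inputs. Consider two architectures, one with the extra edge $u\to v$ and one with $v\to u$. Their correlation graphs record the same five pairs.

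The network $h_u=(x_1)_+$, $h_v=(x_2)_+$ is regular in both. By Corollary 4.3, both architectures realize every correlation vector near its own. For small $\varepsilon>0$, the correlations of

$$h_u=(x_1)_+,\qquad h_v=(x_2+\varepsilon h_u)_+$$

are therefore also realized with the edge $v\to u$. In that network $h'_v$ has at most two affine pieces, whereas $h_v$ has three. Their standardizations differ.

*Proof of Corollary 4.6.* Rescale each first-layer unit to $h=(w^{\mathsf T}x+b)_+$ with $|w|=1$. Its law depends only on $b$, and

$$\frac{d}{db}\frac{(\mathbb Eh)^2}{\mathbb Eh^2}=\frac{2\,\mathbb Eh\,\big[\mu(h>0)\,\mathbb Eh^2-(\mathbb Eh)^2\big]}{(\mathbb Eh^2)^2}>0$$

by strict Cauchy–Schwarz. The differentiated quantity equals $m_v^2/(1+m_v^2)$, so $m_v$ determines $b$.

For standard Gaussians $X,Y$ of correlation $t\in(-1,1)$ and Lipschitz $\varphi,\psi$, the identity of Price (1958) states that

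$$\frac{d}{dt}\mathbb E[\varphi(X)\psi(Y)]=\mathbb E[\varphi'(X)\psi'(Y)].$$

For two ReLU units the right side is the probability that both are active, which is positive. By continuity at $t=\pm1$, their biases and correlation determine $w_u^{\mathsf T}w_v$.

The two first layers thus have equal Gram matrices, so $w'_v=O^{\mathsf T}w_v$ for one orthogonal $O$. Precompose the first network with $O$. This preserves its hidden correlations and makes the first layers identical. Theorem 4.2(a), with the outputs omitted, completes the proof. ∎

## B Proofs for Section 5

### B.1 The upper bound

*Proof of Theorem 5.1(a).* Let $\varepsilon_\ell$ be the largest value of $\|\hat h_v-\hat h'_v\|$ over input and hidden vertices of depth at most $\ell$. Then $\varepsilon_0=0$.

For a hidden vertex $v$ of depth at most $\ell$, exchange the networks if necessary so that $m_v\ge m'_v$. Put $a_u=w_{uv}\operatorname{sd}h_u/\operatorname{sd}h_v$. Lemma 4.1 gives

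$$\begin{aligned}\tfrac12\|\hat h_v-\hat h'_v\|^2&\le\sum_ua_u\,\mathbb E[\hat h_u(\hat h_v-\hat h'_v)]\\&=\sum_ua_u\Big(\rho_{uv}-\rho'_{uv}+\mathbb E[(\hat h'_u-\hat h_u)\hat h'_v]\Big)\le B(\eta+\varepsilon_{\ell-1}).\end{aligned}$$

If $\varepsilon_{\ell-1}\le4B\eta^{2^{1-\ell}}$, then $\varepsilon_\ell^2\le10B^2\eta^{2^{1-\ell}}$. The claim follows by induction. ∎

### B.2 The lower bound

*Proof of Theorem 5.1(b).* Put $t=\eta^{2^{-L}}$ and

$$t_j=\tfrac12\,t^{2^{L-j}}\quad(1\le j\le L),\qquad t_0=t_{L+1}=0.$$

Then $t_j\le\frac12$, $t_1^2=\eta/4$, and $t_j=2t_{j+1}^2$ for $1\le j<L$.

**The distribution.** Let $\gamma_{j,1},\gamma_{j,2},\chi_j$, for $0\le j\le L$, be independent uniform signs. Define

$$s_j=\frac{\gamma_{j,1}+\gamma_{j,2}}2,\qquad\delta_j=\frac{\gamma_{j,1}-\gamma_{j,2}}2,\qquad\xi_j=\delta_j\chi_j,$$

and put $\zeta_0=0$ and $\zeta_j=\delta_j\xi_{j-1}$ for $j\ge1$. Thus $s_j\delta_j=0$, $\mathbb E\xi_j^2=\frac12$, and $\mathbb E\zeta_j^2=\frac14$ for $j\ge1$.

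Set $y_{j,i}=\gamma_{j,i}\zeta_{j-1}$ and $d_0=t_1\xi_0$. The $5L$ inputs are

$$\gamma_{j,i},\ \chi_j\ \ (1\le j\le L),\qquad y_{j,i}\ \ (2\le j\le L),\qquad\chi_0,\qquad\chi_0+d_0,$$

where $i\in\{1,2\}$.

**The activations.** Index the two networks by $\tau=\pm1$. For $1\le j\le L$, define

$$P_j=t_{j+1}\chi_j+\tau t_j\xi_{j-1},\qquad f_{j,i}=(1+\gamma_{j,i})(2-y_{j,i}+P_j).$$

Since $|P_j|\le1$, we have $0\le f_{j,i}\le8$. Also $\operatorname{Cov}(f_{j,i},\gamma_{j,i})=2$. Hence $2\le\operatorname{sd}f_{j,i}\le4$. Expanding the product gives

$$f_{j,i}=2+2\gamma_{j,i}-y_{j,i}+e_j+(-1)^{i-1}d_j,\tag{7}$$

where

$$d_j=\delta_jP_j=t_{j+1}\xi_j+\tau t_j\zeta_j,\qquad e_j=-\zeta_{j-1}+(1+s_j)P_j.$$

**Realization by ReLU units.** Let

$$R_{j,i}=2-(1+t_{j-1})y_{j,i}+t_{j+1}\chi_j+\tau d_{j-1}.$$

When $\gamma_{j,i}=1$, we have $y_{j,i}=\zeta_{j-1}$, and so $R_{j,i}=2-y_{j,i}+P_j\ge0$. Everywhere, $R_{j,i}\le5$. Therefore

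$$f_{j,i}=\big(2R_{j,i}+6(\gamma_{j,i}-1)\big)_+.$$

The variable $d_0$ is a difference of two inputs. For $j\ge1$, equation (7) gives

$$2d_j=f_{j,1}-f_{j,2}+y_{j,1}-y_{j,2}-2\gamma_{j,1}+2\gamma_{j,2}.$$

Thus $f_{j,i}$ is a ReLU unit whose parents are inputs and the two units of the preceding stage.

In the sum $\sum_u|w_{uv}|\operatorname{sd}h_u$, the parent $\gamma_{j,i}$ contributes $6$. The parents $y_{j,i}$ and $\chi_j$ contribute at most $\frac32$ and $1$. Those forming $2d_{j-1}$ contribute at most $13$. Dividing by $\operatorname{sd}f_{j,i}\ge2$ gives at most $11$.

To obtain an MLP, carry each input $x_k$ through all layers as the always-active unit $x_k+2$. These copies have standardized weight one and the same correlations as the inputs. The width is $5L+2$.

**The moments.** By (7), every input and hidden activation is a linear combination, with coefficients independent of $\tau$, of the variables

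$$1,\quad\gamma_{j,i},\quad\chi_j,\quad y_{j,i},\quad d_j,\quad e_j.$$

Write each of these as $X=X^0+\tau X^1$. The part of $\mathbb E[XY]$ that depends on $\tau$ is $\tau\,\mathbb E[X^1Y^0+X^0Y^1]$. The only nonzero odd parts are, for $j\ge1$,

$$d_j^1=t_j\zeta_j,\qquad e_j^1=t_j(1+s_j)\xi_{j-1}.$$

The even parts of $d_k$ and $e_k$ are

$$d_k^0=t_{k+1}\xi_k,\qquad e_k^0=-\zeta_{k-1}+t_{k+1}(1+s_k)\chi_k.$$

Both odd parts with index $j$ contain the factor $\chi_{j-1}$, so they are orthogonal to every term without it. Among all even parts, the terms containing $\chi_{j-1}$ are multiples of

$$\chi_{j-1},\qquad s_{j-1}\chi_{j-1},\qquad y_{j+1,i},\qquad\xi_{j-1},\qquad\zeta_j.$$

The first two contribute nothing, because the odd parts contain $\delta_{j-1}$, which is orthogonal to $1$ and $s_{j-1}$. The third contributes nothing, because it contains the independent sign $\gamma_{j+1,i}$. Moreover $\mathbb E[d_j^1\xi_{j-1}]=\mathbb E[e_j^1\zeta_j]=0$. The only nonzero pairings are therefore

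$$\mathbb E[d_j^1e_{j+1}^0]=-\frac{t_j}4\quad(1\le j<L),\qquad\mathbb E[d_j^0e_{j+1}^1]=\frac{t_{j+1}^2}2\quad(0\le j<L).$$

Both belong to $\mathbb E[d_je_{j+1}]$, and they cancel for $1\le j<L$.

Consequently, the only first or second moments that depend on $\tau$ are the covariances of $\chi_0+d_0$, or its copies, with $f_{1,1}$ and $f_{1,2}$. These differ between the networks by $t_1^2=\eta/4$. The standard deviations involved are at least one, so all correlations differ by at most $\eta$.

**The last layer.** The two values of $f_{L,1}$ differ by $2t_L(1+\gamma_{L,1})\xi_{L-1}$, which has norm $2t_L=t$. They have the same mean and the same standard deviation, which is at most $4$. Their standardizations are thus at distance at least $t/4$. ∎

### B.3 Local stability

*Proof of Proposition 5.2.* Lemma A.2 gives the upper Lipschitz bound. Fix $\theta_0\in\mathcal S$, take $\theta,\theta'\in\mathcal S$ nearby, and put $\eta=|\Gamma_{\rm cor}(\theta)-\Gamma_{\rm cor}(\theta')|$. Implied constants depend only on $\theta_0$ and $\mu$. We show in topological order that the coefficients at each vertex differ by $O(\eta)$.

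Suppose this holds before a hidden vertex $v$. By (4), its parents in the two networks differ by $O(\eta)$ in $L^2$. Evaluate the coefficients of $\theta'$ at $v$ on the parents from $\theta$, and rescale so that the negative part has mean one. Call the result $z'$, and put $z=z_v$. This replacement changes the coefficients and incoming correlations of the second unit by $O(\eta)$. It therefore suffices to bound the distance $\Delta$ between the coefficient vectors of $z$ and $z'$.

Let $s=\operatorname{sd}z_+$ and $f=z_+/s$, define $s',f'$ likewise, and put $\varepsilon=\|\hat f-\hat f'\|$. Since $\mathbb Ez_-=1$, Lemma 4.1 gives

$$\operatorname{Cov}(z,f-f')\ge\tfrac s2\varepsilon^2+\mathbb Ef-\mathbb Ef'.$$

Adding the symmetric inequality yields

$$\tfrac{s+s'}2\,\varepsilon^2\le\operatorname{Cov}(z-z',f-f')=O(\Delta\eta).\tag{8}$$

By regularity, choose compact sets $K_\pm\subset\{\pm z_v(\cdot\,;\theta_0)>0\}$ such that $\mu(K_-)>0$ and the Gram matrix of $1$ and the parents on $K_+$ is positive definite. By (4), the signs on $K_\pm$ and a lower bound on this matrix persist near $\theta_0$.

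On $K_-$ we have $\hat f-\hat f'=\mathbb Ef'-\mathbb Ef$. Hence the means differ by $O(\varepsilon)$, and $\|f-f'\|=O(\varepsilon)$. On $K_+$ we have $f-f'=z/s-z'/s'$, so the coefficients of $z/s$ and $z'/s'$ differ by $O(\varepsilon)$. Since $1/s=\mathbb E(z/s)_-$, we also get $|s-s'|=O(\varepsilon)$. Thus $\Delta=O(\varepsilon)$, and (8) gives $\Delta=O(\eta)$.

At an output, the coefficients solve a uniformly nonsingular linear system whose entries differ by $O(\eta)$ between the networks. ∎

## C Proof for Section 6

*Proof of Theorem 6.1.* For affine $\sigma$, the difference of two standardized units lies in the span of the centered inputs. Equal correlations make it orthogonal to that span, so it is zero. For $\sigma(t)=a+b(ct+d)_+$, rigidity follows from Theorem 4.2(a) with one hidden unit.

Conversely, let $\sigma$ be nonconstant. Assume that no distribution on at most five points $(s,t)\in\mathbb R^2$ makes the units $\sigma(s)$ and $\sigma(t)$ a counterexample. This assumption is preserved when $\sigma$ is replaced by $-\sigma$ or by $-\sigma(-\,\cdot)$. Let $I$ be the interior of the range of $\sigma$.

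**A linear relation.** Let $g$ be an increasing affine map such that $J=I\cap g(I)$ is nonempty. Define

$$r(s,t)=\sigma(s)-g(\sigma(t)),\qquad W(s,t)=r(s,t)\,\big(1,\ s,\ t,\ \sigma(s)+g(\sigma(t))\big)\in\mathbb R^4.$$

Suppose $0$ lies in the convex hull of $\{W(s,t):r(s,t)\ne0\}$. By Carathéodory's theorem, some distribution on at most five points with $r\ne0$ has $\mathbb EW=0$. Then $\sigma(s)$ and $g(\sigma(t))$ have equal means, equal variances, and equal covariances with both inputs. They are unequal, so their common variance is positive and their standardizations differ. Since $g$ does not affect standardization, this is a counterexample.

Thus $0$ is outside that convex hull. Separation gives $(\alpha,\beta,\gamma,\kappa)\neq0$, depending on $g$, with

$$r(s,t)\,\Big(\alpha+\beta s+\gamma t+\kappa\big[\sigma(s)+g(\sigma(t))\big]\Big)\ge0\qquad\text{for all }s,t.$$

The second factor vanishes at any point near which $r$ takes both signs. In particular,

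$$\alpha+\beta s+\gamma t+2\kappa y=0\tag{9}$$

whenever $\sigma(s)=g(\sigma(t))=y$ and at least one of $s,t$ is not a local extremum of $\sigma$. Local extrema here need not be strict.

The set $N$ of local extreme values is countable, since each is the maximum or minimum of $\sigma$ on an interval with rational endpoints. Hence (9) applies for every $y\in J\setminus N$. It follows that

$$(\beta,\gamma)\ne(0,0),\tag{10}$$

because otherwise (9) would also force $\alpha=\kappa=0$.

**Monotonicity.** Take $g$ to be the identity. If $y\in I\setminus N$ had distinct preimages $s,s'$, then (9) at $(s,s)$, $(s',s)$, and $(s,s')$ would contradict (10). A continuous nonmonotone function takes every value in some interval at least twice. Therefore $\sigma$ is monotone, and we may assume that it is nondecreasing.

**The inverse is at most quadratic.** For $y\in I$, put $\phi(y)=\min\sigma^{-1}(y)$. This function is strictly increasing and left-continuous. By (9),

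$$\alpha+\beta\phi(y)+\gamma\phi(g^{-1}y)+2\kappa y=0\qquad\text{for almost every }y\in J.\tag{11}$$

Let $u=\phi''$ in the sense of distributions. By (10) and (11), $u$ and $u\circ g^{-1}$ are linearly dependent on $J$.

Suppose $u\ne0$. Take any open interval $I'$ with compact closure in $I$ on which $u\neq0$, and a test function $\psi$ on $I'$ with $\langle u,\psi\rangle=1$. For $g$ near the identity, $I'\subset J$ and

$$u\circ g^{-1}=k(g)\,u\quad\text{on }I',\qquad k(g)=\langle u\circ g^{-1},\psi\rangle.$$

The function $k$ is smooth. Differentiating along translations and dilations gives $u'=k_1u$ and $yu'=k_2u$ for constants $k_1,k_2$. The first equation gives $u=Ce^{k_1y}$ with $C\ne0$, and the second forces $k_1=0$.

Such intervals $I'$ exhaust $I$, so $u$ is constant on $I$. This conclusion also holds if $u=0$. Hence $\phi$ agrees almost everywhere with a polynomial of degree at most two. By left-continuity it agrees everywhere on $I$.

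**The flat parts.** If $I=\mathbb R$, the increasing polynomial $\phi$ is affine, and so is $\sigma$. Otherwise, after replacing $\sigma$ by $-\sigma(-\,\cdot)$ if necessary, $y_0=\inf I$ is finite. The polynomial $\phi$ has a finite limit $t_0$ at $y_0$. Continuity and monotonicity give $\sigma=y_0$ on $(-\infty,t_0]$. On the open interval $\phi(I)$, the function $\sigma$ is strictly increasing and has no local extremum.

Choose $c>0$ with $y_0+c\in I$, and let $g(y)=y+c$. Equation (9) holds for $s=\phi(y_0+c)$ and every $t\le t_0$. Hence $\gamma=0$, and $\beta\ne0$ by (10). Equation (11) now shows that the polynomial $\phi$ is affine.

If $y_1=\sup I$ were finite, then $\sigma(s)=y_1$ for all large $s$. For the same $g$, equation (9) would hold at $t=\phi(y_1-c)$ and all these $s$, giving $\beta=0$. This is a contradiction. Therefore $I=(y_0,\infty)$, and

$$\sigma(t)=y_0+b\,(t-t_0)_+$$

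for some $b>0$. ∎
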